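# The probabilistic traveling salesman problem with random lengths: a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that the lengths between $n$ nodes are independent and uniform on $(0,1)$, and that each node is present independently with probability $p$. For fixed $p$, Bertsimas and Howell showed that the nearest neighbor tour has expected length asymptotic to $\frac12p(1-p)n$, whereas re-optimization has bounded cost. We determine how much a better a priori tour can gain. For fixed $p\in(0,1)$ and $a=-\log(1-p)$, the optimal expected length is asymptotic in probability to $C(p)\,n\sqrt{\log n}\,\exp(-\sqrt{2a\log n})$, with $C(p)$ explicit. More generally, we find the asymptotic optimum whenever $np\to\infty$ and $n(1-p)\to\infty$, for both symmetric and asymmetric lengths. Within this range, an $O(n^2)$ variant of the nearest neighbor heuristic is asymptotically optimal if and only if $1-p=n^{-o(1)}$.

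**Keywords:** Probabilistic traveling salesman problem; Random length model; Lower bounds; Probabilistic analysis; Heuristics

## 1. Introduction

In the probabilistic traveling salesman problem (PTSP) of Jaillet [9], a tour $\tau$ through $n$ nodes is fixed before it is known which nodes need a visit. Each node then turns out to be present with probability $p$, independently of the others, and the salesman follows $\tau$ while skipping the absent nodes. We write $E[L_\tau]$ for the expected distance traveled and $\tau_p$ for a tour that minimizes it.

Bertsimas and Howell [3, Section 6.2] studied the PTSP in the random length model, where the lengths are independent and uniform on $(0,1)$. They found that the nearest neighbor tour costs $\Theta(n)$, while re-optimizing on every instance costs $O(1)$. This comparison leaves open how much of the gap is due to the heuristic and how much must be paid by every a priori tour.

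We answer this question by computing the optimum. Put $q=1-p$ and $a=\log(1/q)$. For fixed $p\in(0,1)$ we prove that, in probability and in mean,

$$E[L_{\tau_p}]\sim \frac{p^2}{e\sqrt q}\,\sqrt{\frac{2\log n}{a}}\;n\,e^{-\sqrt{2a\log n}}. \tag{1}$$

Thus the nearest neighbor tour can be improved by an unbounded factor, but with high probability every a priori tour costs $n^{1-o(1)}$.

Formula (1) is one case of an expression valid for all $p=p(n)$ with $np\to\infty$ and $nq\to\infty$. For example, the optimum is asymptotic to $2\sqrt{nq/e}$ when $1/n\ll q\ll n^{-1/3}$. Throughout the range, a first moment lower bound is asymptotically exact. This is false for the ordinary TSP, where that bound is $1$ and the symmetric optimum tends to $2.04\ldots$

Section 2 reviews earlier work, and Section 3 proves the lower bound. In Section 4 we show that a simple heuristic attains the bound when $q=n^{-o(1)}$. Section 5 treats polynomially small $q$, where the heuristic misses the bound and we attain it by an existence argument. Section 6 assembles the main theorem and compares the optimum with re-optimization. Section 7 lists some remaining questions.

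## 2. Review of previous results

We consider two models together. In the *asymmetric* model a *link* is an ordered pair of distinct nodes, and in the *symmetric* model it is an unordered pair. In both, the links have independent lengths $d$, uniform on $(0,1)$.

The symbols $P$ and $E_u$ refer to the random lengths and to any auxiliary randomness. Thus $E[L_\tau]$ is a random variable. We assume $0<p<1$, use natural logarithms, and abbreviate "with probability tending to 1" to w.h.p.

*The expected length of a tour*

We regard tours as the $n!$ sequences $\tau=(\tau_1,\dots,\tau_n)$, with indices modulo $n$.

**Result 1** (Jaillet [9]). $E[L_\tau]=p^2H_{n-1}(\tau)$, where

$$H_R(\tau)=\sum_{r=1}^{R}q^{r-1}\sum_{i=1}^n d(\tau_i,\tau_{i+r}).$$

In particular, for $R<n$,

$$H_R(\tau)\le E[L_\tau]/p^2\le H_R(\tau)+nq^R/p. \tag{2}$$

If $R<n/2$, the $nR$ links in $H_R(\tau)$ are distinct in both models.

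*The random length model*

**Result 2** (Bertsimas and Howell [3, Theorem 18]). For fixed $p$, with one node always present, the nearest neighbor tour satisfies $E_uE[L_{\tau_{NN}}]\sim\frac12pqn$.

**Result 3.** The optimal TSP length $L_{\rm TSP}$ has bounded mean in the asymmetric model [11] and in the symmetric model [14]. In the latter it converges in probability to $2.04\ldots$ [14].

Later work on the PTSP includes worst-case guarantees under the triangle inequality, for symmetric [4,13] and asymmetric [6] lengths, and a numerical study of random Euclidean instances [5]. We know of no earlier determination of the growth of the optimum in the random length model, even up to a power of $n$.

*Spread families*

The links in $H_R(\tau)$ form the $R$-th power of a Hamilton cycle. The work closest to ours in method concerns the appearance of such powers in unweighted random graphs. Kahn, Narayanan and Park [10] found the order of the threshold for $R=2$. Zhukovskii [16] showed that the first moment gives the sharp threshold for every fixed $R\ge2$. Our problem differs in that it minimizes a sum of lengths, the links live on different scales, and the relevant $R$ may grow with $n$.

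Section 5 borrows the fragmentation method of [2,7,10]. We use it in the Bayesian form of Mossel, Niles-Weed, Sun and Zadik [12], which rests on the planting argument of [1]. We also need the following theorem.

**Result 4** (Frankston, Kahn, Narayanan and Park [7, Theorem 1.7]). There is an absolute constant $C_0$ with the following property. Let $\mathcal H$ be a finite family, with repetitions allowed, of subsets of size at most $m$ of a finite set $X$. Suppose that for every $J\subseteq X$, the fraction of members of $\mathcal H$ containing $J$ is at most $\kappa^{-|J|}$. If $\xi_x$, $x\in X$, are independent and uniform on $(0,1)$, then

$$E_u\min_{F\in\mathcal H}\sum_{x\in F}\xi_x\le C_0m/\kappa .$$

## 3. A lower bound for all a priori tours

### 3.1. Definition of the bound

For $t>0$ let $g_t(u)=te^{-tu}/(1-e^{-t})$, a density on $(0,1)$, and define

$$\phi(t)=\log\frac{t}{1-e^{-t}},\qquad h(t)=1-\frac{t}{e^t-1},$$

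$$D(t)=\phi(t)-h(t),\qquad \chi(t)=1-\Big(\frac{t/2}{\sinh(t/2)}\Big)^2 .$$

For uniform $U$ we have $E_ue^{-tU}=e^{-\phi(t)}$. If instead $U$ has density $g_t$, then $tU$ has mean $h(t)$ and variance $\chi(t)$. Also $\int g_t\log g_t=D(t)$.

Differentiation gives $h=t\phi'$ and $\chi=tD'=h-th'$. All four functions are positive and increasing, and they satisfy the elementary bounds

$$0.4\min(1,t)\le h(t)\le1,\qquad \chi(t)\le h(t)\le\phi(t)\le t/2,\qquad D(t)\ge\log t-1, \tag{3}$$

$$\chi(t)=\Theta(\min(1,t^2)),\qquad D(t)=\Theta(\log(1+t^2)). \tag{4}$$

As $t\to0$ we have $h(t)\sim t/2$. As $t\to\infty$ we have $h(t)\to1$ and $D(t)=\log t-1+o(1)$.

For $s>0$, let $\Phi(s)$, $K(s)$, $I(s)$ and $W(s)$ be the sums of $\phi$, $h$, $D$ and $\chi$, respectively, over the arguments $s,sq,sq^2,\dots$. Then $I=\Phi-K$ and $W(s)=sI'(s)$. For $n\ge3$ define $\theta$ and $\Lambda$ by

$$I(\theta)=\log n-1,\qquad \Lambda=\Lambda(n,p)=\frac{np^2K(\theta)}{\theta}. \tag{5}$$

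We write $K=K(\theta)$ and $t_r=\theta q^{r-1}$. The letter $C$ denotes constants that may change from line to line.

**Lemma 1.** *For $n\ge5$:*

(a) *$\theta\le n$ and $\min(1,\theta)^2\le Cp\log n$;*

(b) *$K\ge0.4$;*

(c) *$W(s)/C\le I(s)\le C\,(W(s)+aW(s)^2)$ for all $s>0$.*

**Proof.** By (3), $\log\theta-1\le I(\theta)$. By (4), $I(s)\ge s^2/(Cp)$ for $s\le1$. These two facts give (a).

If $\theta\ge1$, then $K\ge h(1)\ge0.4$. Otherwise $K\ge0.4\,\theta/p\ge0.8\,\Phi(\theta)\ge0.8(\log n-1)$. This gives (b).

The first inequality in (c) follows from (4). For the second, let $k$ be the number of $j\ge0$ with $sq^j\ge1$. Then $k\le CW(s)$ and $\log s<ak$. Now sum the inequality $\log(1+t^2)\le\min(1,t^2)+2\max(0,\log t)$ over $t=sq^j$. □

### 3.2. The first moment

**Theorem 2.** *If $np\to\infty$, then for every $\varepsilon>0$, w.h.p. every tour satisfies $E[L_\tau]\ge(1-\varepsilon)\Lambda$.*

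**Proof.** Take $R=\lfloor(n-1)/2\rfloor$. We first check that

$$\sum_{r>R}\phi(t_r)\le\theta q^R/(2p)=o(K).$$

If $\theta\le1$, this holds because $K\ge0.4\,\theta/p$ and $q^R\to0$. If $\theta>1$, it holds because Lemma 1 gives $p\ge1/(C\log n)$, $\theta\le n$ and $K\ge0.4$.

For a fixed tour, Markov's inequality applied to $e^{-\theta H_R(\tau)}$ now gives

$$P\{\theta H_R(\tau)\le(1-\varepsilon)nK\}\le e^{n[(1-\varepsilon)K-\Phi(\theta)+o(K)]}=(e/n)^n\,e^{-(\varepsilon-o(1))nK}.$$

Since $n!\,(e/n)^n=O(\sqrt n)$, a union bound and (2) complete the proof. □

## 4. Probabilistic analysis of the almost nearest neighbor heuristic

Start from a fixed node $\tau_1$. Having chosen $\tau_1,\dots,\tau_i$, give each unvisited node $v$ the score

$$T_i(v)=\sum_{j=1}^iq^{i-j}d(\tau_j,v),$$

and let $\tau_{i+1}$ be the node of least score. Call the resulting tour $\tau_G$. Since $T_i(v)=qT_{i-1}(v)+d(\tau_i,v)$, the construction takes $O(n^2)$ operations.

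Each step minimizes the increase in the expected length of the path built so far. The idea goes back to Jaillet [9] under the name *almost nearest neighbor*; see [15] for experiments.

Write $G_i=T_i(\tau_{i+1})$. The terms of Result 1 that wrap around the end of the sequence contribute at most $p^2\sum_r rq^{r-1}=1$. Hence

$$p^2\sum_{i<n}G_i\le E[L_{\tau_G}]\le1+p^2\sum_{i<n}G_i. \tag{6}$$

We compare the scores with $S=\sum_{r\ge1}q^{r-1}U_r$, where the $U_r$ are independent and uniform. Let $Q$ be the quantile function of $S$, and note that $Q\le1/p$.

**Lemma 3.** *Suppose $a=o(\log n)$. Define $\theta_0$ by $I(\theta_0)=\frac14\log n$, and let $w=W(\theta_0)$. Then $w\to\infty$ and, uniformly for $0<z\le n^{-1/3}$,*

$$Q(z)\le(1+o(1))\,\frac K\theta\,(1+nz)^{2/w}.$$

**Proof.** Lemma 1(c) gives

$$w/C\le\log n\le C(w+aw^2), \tag{7}$$

so $w\to\infty$. For large $n$ we have $\theta_0<\theta$, and so $K\ge W(\theta)\ge w$. Therefore $y=(K+2\sqrt K)/\theta$ satisfies $y\sim K/\theta$.

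For $s\le\theta$, reweight the law of $S$ by the factor $e^{\Phi(s)-sS}$. Under the new law, $sS$ has mean $K(s)\le K$ and variance $W(s)\le K$. By Chebyshev's inequality it lies within $2\sqrt{W(s)}$ of its mean with probability at least $3/4$. Returning to the original law, we get

$$P\{S\le y\theta/s\}\ge\tfrac34\exp\big(-I(s)-2\sqrt{W(s)}\big). \tag{8}$$

Put $u=4/\sqrt w+(2/w)\log(1+nz)$ and $s=\max(\theta_0,\theta e^{-u})$.

If $s=\theta_0$, then (7) shows that the right side of (8) is at least $n^{-1/3}\ge z$ for large $n$.

Otherwise $W(s)\ge w$, and so $2\sqrt{W(s)}\le uW(s)/2$. Since $W$ is increasing, we also have $I(s)\le I(\theta)-uW(s)$. The right side of (8) is then at least $e^{uw/2}/n\ge z$.

In both cases $Q(z)\le y\theta/s\le ye^u$, as required. □

**Proposition 4.** *If $np\to\infty$ and $a=o(\log n)$, then $\Lambda\to\infty$, and both $E[L_{\tau_G}]/\Lambda$ and $E[L_{\tau_p}]/\Lambda$ tend to $1$ in probability and in mean.*

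**Proof.** By Theorem 2, the two limits follow once we show $E_uE[L_{\tau_G}]\le(1+o(1))\Lambda$. Passing to subsequences, we need only consider two cases.

*1) The case $p\le(\log n)^{-2}$.* Here $\theta\to0$ by Lemma 1(a), so $K\sim\theta/(2p)$ and $\Lambda\sim np/2$. The expected lengths of any tour under $d$ and under $1-d$ add up to at most $np$. Applying Theorem 2 to $1-d$ shows that w.h.p. every tour has $E[L_\tau]\le(1+o(1))np/2$. Since always $E[L_\tau]\le np$, the bound on the mean follows.

*2) The case $p>(\log n)^{-2}$.* For each fixed $j$, (3) and (5) give $j(\log\theta-ja-1)\le\log n$. Thus $\theta\le n^{o(1)}$ and $\Lambda\ge n^{1-o(1)}$.

Let $R=\lceil(\log n)/a\rceil$. Then $q^R\le1/n$, and $R\le(\log n)^3+1$ because $a\ge p$. By (7), either $\log n\le Cw$ or $(\log n)/a\le Cw^2$. In both cases $R\le Cw^3$.

Generate the lengths as the heuristic needs them. Take independent uniform variables $U_{j,v}$ for all steps $j$ and all nodes $v$, and set $d(\tau_j,v)=U_{j,v}$ for $v\notin\{\tau_1,\dots,\tau_j\}$. In neither model has this link been inspected before step $j$.

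Fix $i$, and put $m=n-i$, $k=\min(R,i)$ and $j_0=i-k+1$. The set of $m+k-1$ nodes outside $\{\tau_1,\dots,\tau_{j_0}\}$ is determined by the variables with $j<j_0$. Conditionally on those variables, the sums $\sum_{j=j_0}^iq^{i-j}U_{j,v}$ for these nodes are independent and stochastically smaller than $S$.

Only $k-1$ of these nodes are visited by step $i$. Hence $G_i$ is at most the $k$-th smallest of the sums, plus $q^R/p$. It follows that

$$E_uG_i\le E_uQ(\beta)+1/(np),$$

where $\beta$ is the $k$-th smallest of $m+k-1$ independent uniform variables. In particular $E_u\beta\le R/m$.

On the event $\beta\le n^{-1/3}$ we use Lemma 3 and Jensen's inequality. On its complement we use $Q\le1/p$ and Markov's inequality. This gives

$$E_uG_i\le(1+o(1))\frac K\theta\Big(\frac{2nR}{m}\Big)^{2/w}+\frac{n^{1/3}R}{pm}+\frac1{np}.$$

Now $(2R)^{2/w}\to1$ and $\sum_{m<n}(n/m)^{2/w}\le n/(1-2/w)$. Summing over $i$ and using (6), we obtain

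$$E_uE[L_{\tau_G}]\le(1+o(1))\Lambda+n^{1/3+o(1)}=(1+o(1))\Lambda.\qquad\square$$

## 5. The case of rarely absent nodes

Throughout this section we assume that

$$nq\to\infty\quad\text{and}\quad q\le n^{-\alpha}\ \text{ for a fixed }\alpha\in(0,1). \tag{9}$$

Since $\theta\le n$, we have $t_r\to0$ for $r>1+1/\alpha$. Passing to a subsequence, we may assume that each $t_r$ converges in $[0,\infty]$. Let $R\le2/\alpha$ be the number of nonzero limits. From now on constants may depend on the subsequence, and $n$ is large.

The terms with $r>R$ contribute $o(1)$ to $\Phi(\theta)$, $K$ and $I(\theta)$. Hence (5) gives

$$\prod_{r\le R}\max(1,t_r)=\Theta(n),\qquad K\le R+o(1). \tag{10}$$

If $t_2$ were bounded, then (10) would give $t_1=\Theta(n)$, and so $t_2=\Theta(nq)\to\infty$, a contradiction. Therefore $R\ge2$ and $t_1\ge t_2\to\infty$. Also $\Lambda=\Theta(n/t_1)\to\infty$.

The construction has two stages. We first plant a cheap tour and find another tour that is as cheap but uses few planted links. We then pay for those few links with a small reserve of independent randomness.

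### 5.1. Overlaps of two tours

Let $A(\tau)$ be the set of *marked links* $(x,r)$ such that $r\le R$ and $x=(\tau_i,\tau_{i+r})$ for some $i$. View a set $A\subseteq A(\tau)$ as an undirected graph, and define the following quantities:

- $k_r$ is the number of links of $A$ with mark $r$.
- $\rho$ is the number of edges in a spanning forest of $A$, and $c$ is the number of components with at least one edge.
- $\rho_1$ and $c_1$ are the same two quantities for the links of mark 1 alone.
- $b=c_1+\rho-\rho_1$, so that $c\le b\le\rho$.
- $\pi(A)$ is the fraction of tours $\sigma$ with $A\subseteq A(\sigma)$.

**Lemma 5.** *For $A\subseteq A(\tau)$ we have $k_r\le\rho+R$, $\ \prod_rt_r^{k_r}\le(Cn)^\rho$, and*

$$\pi(A)\le2^b\Big(\frac e{n-c}\Big)^\rho\le\Big(\frac{4e}n\Big)^\rho .$$

**Proof.** The links of mark $r$ in $A(\tau)$ form at most $R$ disjoint cycles, each of length at least $n/R$. Hence $k_r\le\rho+R$, and $k_r\le\rho$ unless $\rho\ge n/R-1$. The product bound follows from (10), since in the exceptional case $(Cn)^R\le2^\rho$.

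Suppose $A\subseteq A(\sigma)$. Extend a spanning forest of the links of mark 1 to one of $A$. Across a link of mark $r$, the position in $\sigma$ changes by $\pm r$ modulo $n$. Along a path of links of mark 1, the sign is constant.

The positions of the $\rho+c$ non-isolated nodes are therefore determined by $b$ signs and by the position of one node in each of the $c$ components. With $(N)_k=N(N-1)\cdots(N-k+1)$, we obtain

$$\pi(A)\le2^b\,(n)_c/(n)_{\rho+c}=2^b/(n-c)_\rho .$$

Finally, $(N)_k\ge(N/e)^k$ and $c\le n/2$. □

Fix $\tau$ and a small $\eta>0$. An *overlap* is a set of the form $A(\sigma)\cap A(\tau)$. Call it *regular* if $k_1\ge\rho-\eta n$ and $k_2\ge\rho-\eta n$.

**Lemma 6.** *Every regular overlap has $b\le5R^2\eta n$. There are at most $e^{\delta n}$ regular overlaps, where $\delta=\delta(\eta)>0$ tends to $0$ with $\eta$.*

**Proof.** Let $A$ be a regular overlap. Call a link $(\tau_i,\tau_{i+1})$ a *gap* if it does not occur in $A$. The gaps cut $\tau$ into *blocks*, which may be single nodes. A marked link of $\tau$ that passes over no gap belongs to $A$, because the other tour traverses the same stretch of nodes consecutively.

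Let $\nu$ be the number of members of $A$ that pass over a gap. At most $R^2$ marked links pass over any one gap, so each block meets at most $2R^2$ of these $\nu$ links. Any of them with both ends in one block passes over every gap, so there are at most $R^2$ of that kind.

Contract the blocks. The remaining links then form a multigraph whose spanning forest has $\rho-\rho_1\le\eta n+1$ edges. This multigraph has at most $2(\eta n+1)$ non-isolated vertices, and hence

$$\nu\le2R^2(\eta n+1)+R^2\le3R^2\eta n.$$

If there is no gap, then $c_1=1$. Otherwise $k_1\le\rho$, and exactly $k_1-c_1$ links of mark 2 pass over no gap. Thus $k_2\le k_1-c_1+\nu$, which gives $c_1\le\eta n+\nu$. In both cases $c_1\le4R^2\eta n$, and the bound on $b$ follows.

The overlap is determined by its links of mark 1 together with the $\nu$ links that pass over gaps. The former are specified by at most $2c_1$ endpoints of paths and one binary choice. The number of regular overlaps is therefore at most

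$$2\sum_{j\le8R^2\eta n}\binom nj\ \sum_{j\le3R^2\eta n}\binom{Rn}j ,$$

which has the stated form. □

### 5.2. Tours that are cheap outside a small set of links

Fix $\varepsilon\in(0,\frac12)$ and $\zeta>0$. Given lengths $d'$, call a tour $\tau$ *useful* if there is a tour $\sigma$ such that

$$|A(\sigma)\cap A(\tau)|\le\zeta n,\qquad \sum_{(x,r)\in A(\sigma)\setminus A(\tau)}t_r\,d'(x)\le n(K+3\varepsilon). \tag{11}$$

**Proposition 7.** *If the lengths $d'$ are independent and uniform, then w.h.p. at least half of all tours are useful.*

**Proof.** *1) The planted densities.* Put $s_1=e^{-\varepsilon}t_1$ and $s_r=t_r$ for $2\le r\le R$. Let $f_r$ be the density $g_{s_r}$ conditioned on $1/B\le s_ru\le B$, and put $D_r=\int f_r\log f_r\ge0$.

The $s_r$ are bounded away from zero. So, as $B\to\infty$, the effect of this conditioning on $\int g_{s_r}\log g_{s_r}$ and on $s_r\int ug_{s_r}$ tends to zero uniformly in $n$. Moreover $D(s_1)=D(t_1)-\varepsilon+o(1)$, and $t_1\int ug_{s_1}\le h(t_1)+e^\varepsilon-1$. We can therefore fix $B$ so that

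$$\sum_{r\le R}D_r\le\log n-1-\frac\varepsilon2,\qquad \sum_{r\le R}t_r\int uf_r(u)\,du\le K+2\varepsilon. \tag{12}$$

There is a constant $M$ such that $|\log(f_r/t_r)|\le M$ on the support of $f_r$. Since $s_r/s_{r+1}\to\infty$, the supports of $f_1,\dots,f_R$ are disjoint.

*2) The second tour.* Choose $\tau$ uniformly and independently of $d'$. Obtain lengths $z$ from $d'$ by redrawing, for each $(x,r)\in A(\tau)$, the length of $x$ from $f_r$. Define

$$Y(A)=\prod_{(x,r)\in A}f_r(z(x)),\qquad Z=\frac1{n!}\sum_\sigma Y(A(\sigma)).$$

Given $\tau$, the density of $z$ is $Y(A(\tau))$. Its unconditional density is therefore $Z$, and so $P\{Z<1/n\}\le1/n$.

Now draw $\sigma$ with probability $Y(A(\sigma))/(n!Z)$. By Bayes' rule, $(\sigma,z)$ has the same law as $(\tau,z)$. The planted variables $t_rz(x)$ are independent and bounded, so (12) implies that w.h.p.

$$\sum_{(x,r)\in A(\sigma)}t_rz(x)\le n(K+3\varepsilon).$$

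Because the supports are disjoint, no link carries different marks in $A(\sigma)$ and $A(\tau)$. Hence $z=d'$ on the links of $A(\sigma)\setminus A(\tau)$, and the second condition in (11) holds w.h.p.

*3) The size of the overlap.* Condition on $\tau$, and put $\delta'=2M\sqrt{R\delta}$. Let $\mathcal G$ be the event that every regular overlap $A$ satisfies

$$\log Y(A)\le\sum_rk_rD_r+\delta'n.$$

For a single $A$, Hoeffding's inequality bounds the probability of failure by $e^{-2\delta n}$. By Lemma 6, $\mathcal G$ holds w.h.p.

The event $\mathcal G$ depends only on the redrawn lengths. Given these, the mean of $Y(A(\sigma'))$ for a fixed tour $\sigma'$ is either $0$ or $Y(A(\sigma')\cap A(\tau))$. Discarding the event $Z<1/n$ and the complement of $\mathcal G$, we get

$$P\{|A(\sigma)\cap A(\tau)|>\zeta n\}\le o(1)+n\,E_u\Big[\mathbf 1_{\mathcal G}\sum_{|A|>\zeta n}\pi(A)Y(A)\Big], \tag{13}$$

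where the sum is over overlaps.

If $A$ is not regular, then $k_1$ or $k_2$ is less than $\rho-\eta n$. By (10) and Lemma 5,

$$\pi(A)Y(A)\le(4e/n)^\rho\,e^{MRn}\,(Cn)^{\rho+R}\,t_2^{-\eta n}\le e^{O(n)}\,t_2^{-\eta n}.$$

There are at most $2^{Rn}$ overlaps, and $t_2\to\infty$. These terms therefore sum to at most $e^{-n}$.

If $A$ is regular and $|A|>\zeta n$, then $\rho\ge\zeta n/R-R$. For small $\eta$ we have $c\le b\le n/2$, so Lemma 5 gives $\pi(A)\le e^{3b}(e/n)^\rho$. On $\mathcal G$, (12) gives

$$\log Y(A)\le(\rho+R)(\log n-1-\varepsilon/2)+\delta'n.$$

By Lemma 6, the regular terms sum to at most

$$\exp\Big\{n\Big(-\frac{\varepsilon\zeta}{2R}+\delta+\delta'+15R^2\eta+o(1)\Big)\Big\}.$$

This is exponentially small once $\eta$ is small enough. Thus (13) tends to $0$, and the random tour $\tau$ is useful w.h.p. Markov's inequality, applied to the fraction of tours that are not useful, completes the proof. □

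### 5.3. Completing the tour

**Proposition 8.** *Under (9), $E[L_{\tau_p}]/\Lambda\to1$ in probability.*

**Proof.** Fix $\varepsilon\in(0,\frac12)$. Put $N_r=\lceil\theta/t_r\rceil$ and $\psi(y)=1-e^{-y}$. For every link $x$, take independent exponential variables $X_x$ and $X_{x,r,j}$ of mean 1, where $r\le R$ and $j\le N_r$. Set

$$d(x)=\psi\Big(\min\Big\{\frac{X_x}{1-\varepsilon},\ \min_{r,j}\frac{RN_rX_{x,r,j}}{\varepsilon}\Big\}\Big).$$

The rates inside the minimum add up to 1, so $d$ has the required law. The variables $d'(x)=\psi(X_x)$ and $\xi_{x,r,j}=\psi(X_{x,r,j})$ are independent and uniform. Since $\psi(\lambda y)\le\lambda\psi(y)$ for $\lambda\ge1$,

$$d(x)\le\frac{d'(x)}{1-\varepsilon},\qquad t_r\,d(x)\le\frac{2R\theta}{\varepsilon}\,\xi_{x,r,j}. \tag{14}$$

Condition on lengths $d'$ for which at least half of the tours are useful. For each useful $\tau$, choose a tour $\sigma$ as in (11) and put $F(\tau)=A(\sigma)\cap A(\tau)$.

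Form a random set $F$ of triples as follows. Pick a useful $\tau$ uniformly, and attach to each $(x,r)\in F(\tau)$ an independent uniform index $j\le N_r$.

A nonempty set $J$ of triples can lie in $F$ only if deleting the indices maps it injectively onto a subset $A$ of some $A(\tau)$. In that case $1\le\rho\le|J|$. Since $F(\tau)\subseteq A(\tau)$, Lemma 5 gives

$$P\{J\subseteq F\}\le2\pi(A)\prod_r(t_r/\theta)^{k_r}\le(C_1/\theta)^{|J|},$$

where $C_1$ does not depend on $\varepsilon$ or $\zeta$.

The law of $F$ has rational probabilities, so it is the uniform law on a family $\mathcal H$ with repetitions. Let $\Xi$ be the least total $\xi$-weight of a member of $\mathcal H$. Result 4 gives $E_u\Xi\le C_0C_1\zeta n/\theta$. We choose $\zeta=\varepsilon^3/(2RC_0C_1)$. Then, with probability at least $1-\varepsilon$,

$$(2R\theta/\varepsilon)\,\Xi\le\varepsilon n.$$

On this event, let $\sigma$ be the tour associated with a minimizing member of $\mathcal H$. By (11) and (14),

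$$\theta H_R(\sigma)\le\frac{n(K+3\varepsilon)}{1-\varepsilon}+\varepsilon n .$$

Also $\theta nq^R/p=nt_{R+1}/p=o(n)$, and $K\ge0.4$. So (2) gives $E[L_\sigma]\le(1+O(\varepsilon))\Lambda$ with probability at least $1-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, Theorem 2 completes the proof. □

### 5.4. A lower bound for the heuristic

**Proposition 9.** *Under (9), w.h.p. $E[L_{\tau_G}]\ge(1+\alpha/5)\Lambda$.*

**Proof.** Let $S_R$ be the sum of the first $R$ terms of $S$, and reweight its law in proportion to $e^{-\theta S_R}$. Under the new law, $\theta S_R$ is a sum of independent exponential variables, conditioned to be less than $t_1,\dots,t_R$ respectively. Convolving the first two shows that its density is at most

$$\frac{\sup_y ye^{-y}}{(1-e^{-t_1})(1-e^{-t_2})}=e^{-1+o(1)}.$$

Returning to the original law, we obtain, uniformly in $y$,

$$P\{\theta S_R\le y\}\le e^{y-\Phi(\theta)-1+o(1)}=e^{y-K+o(1)}/n. \tag{15}$$

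Condition on $\tau_1,\dots,\tau_i$ and on the lengths $d(\tau_j,\tau_k)$ with $j<k\le i$. These determine $G_1,\dots,G_{i-1}$. The vectors $(d(\tau_j,v))_{j\le i}$ for unvisited $v$ are then independent. Each is uniform, conditioned on the increasing event that $T_j(v)>G_j$ for all $j<i$.

By Harris' inequality [8], conditioning a product measure on an increasing event makes every increasing function stochastically larger. Thus, for $i\ge R$, the bound (15) also holds conditionally for $\theta T_i(v)$.

It follows that $\theta\sum_{i\ge R}G_i$ is stochastically at least

$$\sum_{m=1}^{n-R}\big(K+\log(n\beta_m)\big)-o(n),$$

where the $\beta_m$ are independent and $\beta_m$ is the minimum of $m$ independent uniform variables. The variable $-\log\beta_m$ has mean $\sum_{j\le m}1/j$ and variance less than 2. By Chebyshev's inequality, the displayed sum is w.h.p. at least $n(K+1-\gamma-o(1))$, where $\gamma=0.577\ldots$ is Euler's constant. The claim follows from (6) and $K\le2/\alpha+o(1)$. □

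## 6. The asymptotic optimum and the re-optimization strategy

**Theorem 10.** *In either random length model, let $np\to\infty$ and $nq\to\infty$, and define $\Lambda$ by (5). Then $\Lambda\to\infty$ and*

$$E[L_{\tau_p}]/\Lambda\to1\quad\text{in probability}.$$

*Moreover, $E[L_{\tau_G}]/E[L_{\tau_p}]\to1$ in probability if and only if $\log(1/q)=o(\log n)$.*

**Proof.** Every subsequence has a further subsequence on which either $a=o(\log n)$ or (9) holds. In the first case apply Proposition 4. In the second apply Propositions 8 and 9. □

Making one node always present, as in Result 2, changes each $E[L_\tau]$ by at most 2. Since $\Lambda\to\infty$, the theorem also holds under that convention.

**Corollary 11.** *The following asymptotic formulas hold in probability.*

(a) *For fixed $p\in(0,1)$, formula (1) holds. It also holds in mean, and for $\tau_G$ in place of $\tau_p$.*

(b) *If $k\ge2$ is a fixed integer, $nq^{k(k-1)/2}\to\infty$ and $nq^{k(k+1)/2}\to0$, then*

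$$E[L_{\tau_p}]\sim k\,(n/e)^{1-1/k}\,q^{(k-1)/2}.$$

(c) *If $p\log n\to\lambda\in(0,\infty)$, then*

$$E[L_{\tau_p}]\sim np\,\frac{\phi(s)}s,\qquad\text{where }\int_0^s\frac{D(t)}t\,dt=\lambda .$$

(d) *If $p\log n\to0$ and $np\to\infty$, then $E[L_{\tau_p}]\sim np/2$.*

**Proof.** By Theorem 10 and Proposition 4, it suffices to evaluate $\Lambda$.

(a) Put $y=\log\theta$, which tends to infinity. Then $K=y/a+O(1)$ and

$$\Phi(\theta)=\sum_{j\ge0}\max(0,y-ja)+O(1)=\frac{y^2}{2a}+\frac y2+O(1).$$

Equation (5) becomes $(y+a/2-1)^2=2a\log n+O(1)$. Hence $y=\sqrt{2a\log n}+1-a/2+o(1)$, and substitution gives (1).

(b) Let $s=e^{1-1/k}n^{1/k}q^{-(k-1)/2}$. The hypotheses say that $sq^{k-1}\to\infty$ and $sq^k\to0$. For fixed $u$ we therefore have $I(se^u)=\log n-1+ku+o(1)$. Thus $\theta\sim s$ and $K\to k$.

(c) Here $a\sim p\to0$. The Riemann sums $aI(s)$ and $aK(s)$ converge locally uniformly to $\int_0^sD(t)\,dt/t$ and $\int_0^sh(t)\,dt/t=\phi(s)$, respectively. Now use $aI(\theta)\to\lambda$.

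(d) Lemma 1(a) gives $\theta\to0$, so $K\sim\theta/(2p)$. □

By Result 3, re-optimization has bounded mean cost for every $p$. We can now say exactly when an a priori tour has the same property.

**Corollary 12.** *For any sequence $p=p(n)\in(0,1)$, $E_uE[L_{\tau_p}]$ is bounded if and only if $\min(np,nq)$ is bounded.*

**Proof.** Every tour has $E[L_\tau]\le np$. Skipping a node adds at most 1 to the length, so the optimal TSP tour has $E[L_\tau]\le L_{\rm TSP}+nq$. With Result 3, this proves sufficiency. If $\min(np,nq)$ is unbounded, apply Theorem 10 along a subsequence. □

## 7. Concluding remarks

Neither hypothesis of Theorem 10 can be dropped. If $np\to0$, every tour has $E[L_\tau]\le(np)^2=o(\Lambda)$. If $nq\to0$, then $\Lambda\to1$, while the symmetric optimum tends to $2.04\ldots$ We have not determined the limit when $nq$ tends to a positive constant.

The argument of Section 5 gives no efficient algorithm. It would be interesting to know whether the value $2\sqrt{nq/e}$ can be approached in polynomial time when, say, $q=n^{-1/2}$.
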